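# Few-Shot Discovery of Significant Patterns with Optimal Margins and Strong Error Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern is significant when its presence in a transaction is associated with a binary target. Controlling the family-wise error rate (FWER) over a large language of patterns usually involves mining thousands of permuted datasets. The FSR algorithm of Pellegrina and Vandin mines only $c$ resampled datasets. It averages their maximal qualities and adds a safety margin of order $m^{-1/2}$, where $m$ is the number of transactions. We show that this margin is larger than necessary. We also show that the unconditional guarantee of FSR needs an extra independence assumption, without which its FWER can be arbitrarily close to one.

We present FSW, an algorithm that mines $c$ reweighted datasets. It has FWER at most $\delta$ for every $m$ and $c$, under both conditional and unconditional testing, with no assumption on the dependence among patterns. Its margin has the best possible leading constant for every $c$ and $\delta$. For subgroups, once $c\ge 1/\delta-1$, the term of order $m^{-1/2}$ disappears and the margin is $\tilde O(m^{-2/3})$.

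## 1 Introduction

*Significant pattern mining* searches labeled transactions for itemsets, subgroups or other patterns that are associated with the label in the underlying population. The candidates are so numerous that many look interesting by chance. One therefore reports only patterns whose quality exceeds a threshold. The threshold is chosen so that the *FWER*, the probability of any false report, is at most $\delta$.

Analytical thresholds, such as Bonferroni's, are cheap but ignore the overlap among patterns. Permutation thresholds [24] adapt to this overlap, at the price of many mining runs. Pellegrina and Vandin [19] proposed a third option. Their algorithm FSR estimates the *expected* maximal quality from a few datasets with resampled labels, and adds a margin obtained from concentration inequalities. Their main results assert that this controls the FWER under conditional and unconditional testing.

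This raises two questions. The first is how small the margin can be when only $c$ mining runs are allowed. The second is whether such a procedure remains valid when the null patterns are independent of the label one at a time, but not jointly.

### 1.1 Contributions

We answer both questions.

First, we show that the unconditional guarantee of [19] fails under the null hypothesis stated there (Proposition 1).

Second, we give an algorithm, FSW, with an explicit threshold that controls the FWER at every sample size in both settings (Theorem 2, our main result). It may use the mean of the resampled maxima, as FSR does, or any other weighted average of their order statistics. With the mean, its leading margin is at most half that of unconditional FSR. For balanced labels and the values $c=10$, $\delta=0.05$ used in [19], it is about $4.5$ times smaller than that of conditional FSR. With the maximum of $19$ resamples, the leading margin is zero.

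Third, we prove that these margins are optimal for every $c$ and $\delta$, in the sense of Proposition 9.

FSW needs a miner that accepts weighted transactions. It also needs a bound on the size of the language, which enters only through a remainder. The constants in that remainder are large, so we also give a threshold meant for moderate samples (Theorem 7). The proofs of the secondary results are in the Appendix.

## 2 Related Works

The closest work is [19]. Its successor FewRS [20] carries few-shot resampling over to general data mining analyses. Earlier methods use analytical corrections [21] or Westfall–Young permutations [15, 18]. When the null distribution can be sampled, $\lceil 1/\delta\rceil-1$ samples already give a valid Monte Carlo test [9]. We allow fewer samples, and our unconditional null is composite and cannot be sampled. It is known that permuting labels can fail under marginal null hypotheses [13], and Proposition 1 applies the same mechanism to FSR.

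Finite-sample resampling bounds for suprema appear in [1, 16, 17]. For general bounded data they lose a constant factor in front of the resampled supremum, such as the factor two of symmetrization. In our bound this factor tends to one.

Our weights are those of the Gaussian multiplier bootstrap, analyzed for maxima in [7]. The idea of slightly inflating a bootstrap threshold is due to Deng [8]. These works and their recent refinements [25, 26] study bootstrap quantiles, and control the level up to an approximation error. Lam [14] obtains asymptotically valid intervals for asymptotically normal statistics from few resamples. To our knowledge, no earlier result combines finite-sample FWER control under marginal nulls with the optimal margin for a given number of resamples.

Our proofs use Lindeberg's method with a soft maximum [6] and the self-concordance of log-sum-exp functions [2]. They also use Hájek's coupling [11] and the description of Gaussian suprema that follows from Ehrhard's inequality [3, 10].

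## 3 Preliminaries

A dataset consists of $m\ge2$ transactions $(s_i,\ell_i)$, with features $s_i$ and labels $\ell_i\in\{0,1\}$. For a pattern $P$ in the language $\mathcal L$, let $f_P(s)\in\{0,1\}$ indicate that $s$ supports $P$, and let $\mathsf f_P=\frac1m\sum_i f_P(s_i)$. Suprema over $\mathcal L$ are assumed measurable.

Let $I_y=\{i:\ell_i=y\}$, $m_y=|I_y|$, $\bar\mu=m_1/m$ and $a_i=\ell_i-\bar\mu$. We assume $0<\bar\mu<1$, and report nothing otherwise. Let $\hat p_{P,y}$ be the frequency of $P$ in $I_y$. Throughout, $G,G_0,G_1,\dots$ are independent standard normal variables with distribution function $\Phi$.

### 3.1 Significant Patterns

The empirical quality of $P$ is
$$\bar q_P=\frac1m\sum_i a_if_P(s_i)=\bar\mu(1-\bar\mu)(\hat p_{P,1}-\hat p_{P,0}).$$
An unknown set $\mathcal L^\star\subseteq\mathcal L$ contains the null patterns. The FWER of an output $O$ is $\Pr(O\cap\mathcal L^\star\neq\emptyset)$.

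### 3.2 Conditional and Unconditional Testing

In *conditional testing*, the values $f_P(s_i)$ for $P\in\mathcal L^\star$ are fixed, and the label vector is uniform among those with $m_1$ ones. In this setting we write $p_{P,0}=p_{P,1}=\mathsf f_P$.

In *unconditional testing*, the transactions are i.i.d. Let $\mu=\Pr(\ell=1)$ and $p_{P,y}=\mathbb E[f_P(s)\mid \ell=y]$. The true quality is
$$q_P=\operatorname{Cov}(f_P(s),\ell)=\mu(1-\mu)(p_{P,1}-p_{P,0}).$$
In [19] a pattern is null when $q_P=0$. We use the larger set $\mathcal L^\star=\{P:q_P\le0\}$.

### 3.3 The FSR Threshold

FSR draws labels $\xi_{ij}\sim\mathrm{Bern}(\bar\mu+\varepsilon_T)$ independently and computes
$$\tilde d=\frac1c\sum_{j=1}^c\sup_P\frac1m\sum_i f_P(s_i)(\xi_{ij}-\bar\mu+\varepsilon_T).$$
It reports $P$ when $\bar q_P$ reaches
$$\tilde d+\sqrt{\frac{2\nu\ln(4/\delta)}m}+\sqrt{\frac{\ln(4/\delta)}{2cm}}+\varepsilon_T\,\mathsf f_P. \tag{1}$$

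The conditional version has $\varepsilon_T=0$ and $\nu=(1-\bar\mu)\min\{\bar\mu,\sup_P\mathsf f_P\}$. The unconditional version has $\bar\mu(1-\bar\mu)\le\nu\le1/4$ and
$$\varepsilon_T=\sqrt{2\min\{\bar\mu,1/4\}\ln(8/\delta)/m}+2\ln(8/\delta)/m.$$
It also adds terms of order $\sqrt{|\tilde d|/m}+m^{-3/4}$ to (1).

The unconditional proof [19, Appendix A.4] equates the expected supremum over $\mathcal L^\star$ under the true labels with the one under independent labels. This is correct if the whole family $(f_P(s))_{P\in\mathcal L^\star}$ is independent of $\ell$. It does not follow from $q_P=0$, and the conclusion itself can fail.

**Proposition 1.** *Fix $\mu\in(0,1/2)$, $c$ and $\delta$. For each $k$ there is a distribution on $k$ binary items, each independent of the label, such that unconditional FSR on the language of single items satisfies*
$$\lim_{k\to\infty}\liminf_{m\to\infty}\mathrm{FWER}=1 .$$

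## 4 FSW Algorithm

FSW (few-shot weighting) keeps the labels and gives the transactions random weights, centered within each class. This preserves the dependence among patterns in each class.

An *aggregator* is a fixed convex combination $\Gamma(x)$ of the order statistics of $x\in\mathbb R^c$. Examples are the mean, the maximum and any empirical quantile. Define
$$t_\Gamma(\delta)=\min\bigl\{t\ge0:\ \Pr\bigl(G_0-\Gamma(G_1,\dots,G_c)>t\bigr)\le\delta\bigr\}.$$
For the mean and $\delta\le1/2$, this equals $\Phi^{-1}(1-\delta)\sqrt{1+1/c}$. For the maximum, it is zero exactly when $c\ge1/\delta-1$.

The scale of the margin is $\hat\sigma$, where
$$\hat\sigma^2=\frac1{m^2}\sup_P\sum_{y}(y-\bar\mu)^2m_y\,\hat p_{P,y}(1-\hat p_{P,y})\ \le\ \sigma_0^2:=\frac{\bar\mu(1-\bar\mu)}{4m}.$$

Let $n=\lceil4m^3/\delta\rceil$, and let $N$ bound the number of distinct projections of $\mathcal L$ on any $2n$ points. For a finite language we may take $N=|\mathcal L|$. For subgroups with at most $z\le d$ interval conditions on $d$ features, we may take $N=\binom dz(2n+1)^{2z}$. Finally, set
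$$\eta=\frac{\delta}{8m},\qquad \delta'=\delta-8\eta,\qquad\lambda=\ln\frac1\eta,\qquad\Lambda=\ln\frac{8c^2N}\eta .$$

> **Algorithm 1: FSW**
>
> **Input:** $\mathcal L$, the dataset, $c\ge1$, $\delta\in(0,1)$, an aggregator $\Gamma$, and $\beta\in(0,1/30]$.
>
> 1. Draw independent standard normal variables $g_{ij}$ for $i\le m$ and $j\le c$. Let $\bar g_{y,j}$ be their mean over $i\in I_y$.
> 2. For each $j$, mine $d_j=\sup_P\frac1m\sum_i a_i(g_{ij}-\bar g_{\ell_i,j})f_P(s_i)$.
> 3. Set
> $$\varepsilon=\Bigl(1+\frac{3\beta}2\Bigr)\bigl(\Gamma(d_1,\dots,d_c)+\hat\sigma\,t_\Gamma(\delta')\bigr)+r,\qquad r=\frac{5\Lambda}{\beta m}+10\sqrt{\frac{\beta\lambda}m}.$$
> 4. Return $O=\{P:\bar q_P>\varepsilon\}$.

Step 2 is a standard search with a numeric target. The positive weight covered by a pattern is a pruning bound for its refinements. Replacing $\hat\sigma$ by $\sigma_0$ can only increase $\varepsilon$, and avoids a further search.

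**Theorem 2.** *Each of the following holds with probability at least $1-\delta$.*

*(i) Under conditional testing, $\bar q_P\le\varepsilon$ for all $P\in\mathcal L^\star$.*

*(ii) Under unconditional testing, for any distribution and conditionally on the labels,*
$$\bar q_P-\bar\mu(1-\bar\mu)(p_{P,1}-p_{P,0})\le\varepsilon\qquad\text{for all }P\in\mathcal L .$$

*In particular, FSW has FWER at most $\delta$ in both settings.*

Our default choice is $\beta=\min\{1/30,(\Lambda^2/(m\lambda))^{1/3}\}$. When the second value applies, $r=15(\lambda\Lambda/m^2)^{1/3}$. For a fixed finite or subgroup language, and fixed $c$ and $\delta$, this gives
$$\varepsilon=\Gamma(d_1,\dots,d_c)+\hat\sigma\,t_\Gamma(\delta)+\tilde O_{\mathbb P}(m^{-2/3}). \tag{2}$$

### 4.1 A Deviation Bound for Both Settings

In this section the language has at most $N$ patterns, and vectors are indexed by patterns. We add an independent column of normal variables $g_{i0}$, used only in the analysis. Define
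$$\hat Y_i=\bigl(a_i(f_P(s_i)-\hat p_{P,\ell_i})\bigr)_P,\qquad Z_i=\bigl(a_i(f_P(s_i)-p_{P,\ell_i})\bigr)_P .$$
Then $md_j=\max_P\sum_ig_{ij}\hat Y_{i,P}$ and $(m\hat\sigma)^2=\max_P\sum_i\hat Y_{i,P}^2$. Put $\kappa=1+3\beta/2$ and $\Delta=\sqrt{2\Lambda}\,(m\lambda)^{1/4}$.

Both parts of Theorem 2 follow from the next lemma.

**Lemma 3.** *Let $S,Y_1,\dots,Y_m$ be random vectors that, together with the data, are independent of the $g_{ij}$. Let the $Y_i$ be independent and centered, with $\|Y_i\|_\infty\le1$. Suppose that on an event $\mathcal E$, for some constant $\sigma_*$,*
$$\Bigl\|S-\sum_iY_i\Bigr\|_\infty\le\Delta,\qquad \max_{0\le j\le c}\Bigl\|\sum_ig_{ij}(Y_i-\hat Y_i)\Bigr\|_\infty\le\Lambda+\Delta,\qquad m|\hat\sigma-\sigma_*|\le\sqrt\Lambda .$$
*Then $\Pr(\max_PS_P>m\varepsilon)\le\delta'+2\eta+2\Pr(\mathcal E^c)$.*

The proof needs two results. The first solves the few-shot problem when everything is Gaussian.

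**Lemma 4.** *Let $\Psi:\mathbb R^m\to\mathbb R$ be convex and $\sigma$-Lipschitz. Let $\Psi_0,\dots,\Psi_c$ be its values at independent standard Gaussian vectors. Then*
$$\Pr\bigl(\Psi_0-\Gamma(\Psi_1,\dots,\Psi_c)>\sigma t_\Gamma(\delta)\bigr)\le\delta .$$

*Proof.* Let $Q(x)=\min\{u:\Pr(\Psi_0\le u)\ge\Phi(x)\}$. Then $Q$ is nondecreasing, and we may take $\Psi_j=Q(G_j)$. The closed convex set $A_x=\{\Psi\le Q(x)\}$ has Gaussian measure at least $\Phi(x)$.

By Gaussian isoperimetry [4], the $u$-neighborhood of $A_x$ has measure at least $\Phi(x+u)$. Hence $Q(x+u)\le Q(x)+\sigma u$ for $u\ge0$.

By Ehrhard's inequality [10], $\theta A_x+(1-\theta)A_{x'}$ has measure at least $\Phi(\theta x+(1-\theta)x')$ for $\theta\in[0,1]$. On this set $\Psi\le\theta Q(x)+(1-\theta)Q(x')$. Hence $Q$ is convex.

Write $\Gamma_G=\Gamma(G_1,\dots,G_c)$. Since $Q$ preserves order, Jensen's inequality gives $\Gamma(\Psi_1,\dots,\Psi_c)\ge Q(\Gamma_G)$. Therefore
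$$\Psi_0-\Gamma(\Psi_1,\dots,\Psi_c)\le\sigma(G_0-\Gamma_G)_+ .\qquad∎$$

The second result replaces the observed deviation by one more resample. It uses smooth versions of the maximum and of $\Gamma$.

Let $F(x)=\beta^{-1}\ln\sum_Pe^{\beta x_P}$. This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $0\le F(x)-\max_Px_P\le\beta^{-1}\ln N$. Consider $\psi(u)=F(U+uY)$ with $\|Y\|_\infty\le1$. Its $k$-th derivative is $\beta^{k-1}$ times the $k$-th cumulant of $Y_P$, where $P$ is drawn with probability proportional to $e^{\beta(U_P+uY_P)}$. Consequently
$$|\psi'|\le1,\qquad0\le\psi''\le\beta\|Y\|_\infty^2,\qquad|\psi'''|\le2\beta\psi''. \tag{3}$$

Let $\Gamma_\beta(x)=\mathbb E\,\Gamma(x+\zeta/\beta)$, where $\zeta_1,\dots,\zeta_c$ are independent standard logistic variables. The aggregator $\Gamma$ is nondecreasing and satisfies $\Gamma(x+u\mathbf 1)=\Gamma(x)+u$. The logistic density $\pi$ is symmetric with $|\pi'|\le\pi$, and $\mathbb E\max_j\zeta_j\le1+\ln c$. Putting one derivative on $\Gamma$ and the next on $\pi$, we obtain
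$$\partial_j\Gamma_\beta\ge0,\quad\sum_j\partial_j\Gamma_\beta=1,\quad|\partial_{jj}\Gamma_\beta|\le\beta\,\partial_j\Gamma_\beta,\quad|\Gamma_\beta-\Gamma|\le\alpha:=\frac{1+\ln c}\beta . \tag{4}$$

**Lemma 5.** *Let the $Y_i$ be as in Lemma 3. Put $R_j=F(\kappa\sum_ig_{ij}Y_i)$ and $R=(R_1,\dots,R_c)$. Let $0<\gamma\le\beta$, and let $\varphi\in C^3(\mathbb R)$ satisfy $\varphi'>0$, $|\varphi''|\le\gamma\varphi'$ and $|\varphi'''|\le\gamma^2\varphi'$. Then*
$$\mathbb E\,\varphi\Bigl(F\bigl(\textstyle\sum_iY_i\bigr)-\Gamma_\beta(R)-6\beta\gamma m\Bigr)\le\mathbb E\,\varphi\bigl(R_0-\Gamma_\beta(R)\bigr).$$

*Proof.* Put $b=3\beta\le1/10$ and $\tau=2b\gamma$, so that $\kappa=1+b/2$. Define
$$E_i=\mathbb E\,\varphi\Bigl(F\Bigl(\kappa\sum_{l\le i}g_{l0}Y_l+\sum_{l>i}Y_l\Bigr)-\Gamma_\beta(R)-(m-i)\tau\Bigr).$$
It suffices to show $E_{i-1}\le E_i$. Condition on all $Y_l$ and $g_{lj}$ with $l\ne i$. Let $U$ be the sum of the terms with $l\ne i$ inside $F$.

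For a fixed value of $Y_i$, let $T(x)$ denote $\Gamma_\beta(R)+(m-i)\tau$ as a function of $x=(g_{i1},\dots,g_{ic})$. Set
$$\psi(u)=F(U+uY_i),\qquad\chi(w)=\mathbb E_x\varphi(w-T(x)),\qquad h=\chi\circ\psi,\qquad K=\chi'(\psi(0)).$$
The function $\chi$ satisfies the same differential inequalities as $\varphi$. In particular, $\ln\chi'$ is $\gamma$-Lipschitz. We must prove
$$\mathbb E_{Y_i}\,\chi(\psi(1)-\tau)\le\mathbb E_{Y_i}\mathbb E_G\,h(\kappa G). \tag{5}$$

*Terms of order two and higher.* Write $h''=A+B$, with $A=\chi'(\psi)\psi''\ge0$ and $B=\chi''(\psi)\psi'^2$. By (3) and $\gamma+2\beta\le b$,
$$|A'|\le bA,\qquad|B(0)|\le\gamma K,\qquad|B'(u)|\le b\gamma Ke^{\gamma|u|}.$$
With $V=A(0)+\gamma K$, it follows that $|h'''(u)|\le bVe^{b|u|}$ and $h''(0)\ge V-2\gamma K$. Taylor's formula with integral remainder gives
$$h(1)-\mathbb E_Gh(\kappa G)\le h'(0)-\frac{\kappa^2-1}2h''(0)+bV\sum_{k\ge3}\frac{b^{k-3}(1+\kappa^k\mathbb E|G|^k)}{k!}.$$

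The first two terms of the series are at most $0.475$ and $0.02$. Each later term is at most $1/20$ of its predecessor, because $\mathbb E|G|^{k+1}\le\sqrt{k+1}\,\mathbb E|G|^k$. The sum is thus below $1/2$. Since $b\le\kappa^2-1\le1.03b$, the total coefficient of $V$ is nonpositive, and
$$h(1)-\mathbb E_Gh(\kappa G)\le h'(0)+1.03\,b\gamma K. \tag{6}$$

*The first-order term.* We have $h'(0)=K\psi'(0)$, where $\psi'(0)=\langle\nabla F(U),Y_i\rangle$ is centered. We show that $K$ barely depends on $Y_i$.

Let $\nabla^2$ denote the Laplacian. By (3) and (4), $\|\nabla T\|_2\le\kappa$ and $|\nabla^2T|\le2\beta\kappa^2$. Thus $\Theta(x)=\varphi'(\psi(0)-T(x))$ satisfies $|\nabla^2\Theta|\le\kappa^2b\gamma\,\Theta$. Moreover,
$$\frac{d}{du}\mathbb E_x\Theta(\sqrt u\,x)=\frac12\mathbb E_x(\nabla^2\Theta)(\sqrt u\,x).$$
Integrating the logarithmic derivative over $u\in[0,1]$ gives $|\ln(K/\Theta(0))|\le\kappa^2b\gamma/2$. Hence $|K-\Theta(0)|\le0.56\,b\gamma K$. The value $\Theta(0)$ does not depend on $Y_i$, so
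$$\mathbb E_{Y_i}h'(0)=\mathbb E_{Y_i}\bigl[(K-\Theta(0))\psi'(0)\bigr]\le0.56\,b\gamma\,\mathbb E_{Y_i}K. \tag{7}$$

*The shift.* The interval $[\psi(1)-\tau,\psi(1)]$ lies within $1+\tau$ of $\psi(0)$. Therefore
$$h(1)-\chi(\psi(1)-\tau)\ge\tau Ke^{-\gamma(1+\tau)}\ge1.8\,b\gamma K. \tag{8}$$

Since $1.03+0.56<1.8$, inequalities (6)–(8) imply (5). ∎

*Proof of Lemma 3.* Let $t=t_\Gamma(\delta')$ and $\gamma=\min\{\beta,\sqrt{\lambda/(\beta m)}\}$. Let $X$ and $X'$ be the arguments of $\varphi$ on the left and right sides of Lemma 5.

For any $x$, the function $\varphi(u)=1/(1+e^{\lambda-\gamma(u-x)})$ meets the conditions of that lemma. It is at most $\eta$ for $u\le x$, and at least $1-\eta$ for $u\ge x+2\lambda/\gamma$. Hence
$$\Pr(X\ge x+2\lambda/\gamma)\le\Pr(X'>x)+2\eta. \tag{9}$$

Choose $x=\kappa t(m\sigma_*+\sqrt\Lambda)+2\kappa(\Lambda+\Delta)+\alpha$, and let $\hat R_j=F(\kappa\sum_ig_{ij}\hat Y_i)$. On $\mathcal E$ we have $|R_j-\hat R_j|\le\kappa(\Lambda+\Delta)$. So on $\mathcal E$, the inequality $X'>x$ implies
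$$\hat R_0-\Gamma(\hat R_1,\dots,\hat R_c)>\kappa m\hat\sigma t .$$
Given the data, the $\hat R_j$ are independent values of one convex, $\kappa m\hat\sigma$-Lipschitz function of a Gaussian vector. Lemma 4 yields $\Pr(X'>x)\le\delta'+\Pr(\mathcal E^c)$.

By (9), outside an event of probability $\delta'+2\eta+2\Pr(\mathcal E^c)$, both $\mathcal E$ and $X<x+2\lambda/\gamma$ hold. Since $\hat R_j\le\kappa md_j+\beta^{-1}\ln N$, the quantity $\max_PS_P-\kappa m(\Gamma(d_1,\dots,d_c)+\hat\sigma t)$ is then at most
$$\bigl(2\kappa t\sqrt\Lambda+3\kappa\Lambda\bigr)+(1+3\kappa)\Delta+\Bigl(\frac{\ln N}\beta+2\alpha\Bigr)+6\beta\gamma m+\frac{2\lambda}\gamma . \tag{10}$$

A union bound gives $\Pr(G_0-\Gamma(G_1,\dots,G_c)>u)\le ce^{-u^2/4}$ for $u\ge 0$. Thus $t\le2\sqrt{\ln(c/\delta')}\le2\sqrt\Lambda$.

Write $r_1=\Lambda/\beta\ge30\Lambda$ and $r_2=\sqrt{\beta m\lambda}$, so that $\Delta=\beta^{1/4}\sqrt{2r_1r_2}$. The five terms of (10) are at most
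$$0.25\,r_1,\qquad1.3(r_1+r_2),\qquad r_1,\qquad6r_2,\qquad2(r_1+r_2).$$
Their sum is at most $5r_1+10r_2=mr$. ∎

To apply Lemma 3, we must account for centering at the empirical class frequencies.

**Lemma 6.** *Consider conditional testing with $\mathcal L=\mathcal L^\star$, or unconditional testing given the labels. Define $\sigma_*$ like $\hat\sigma$, with $p_{P,y}$ in place of $\hat p_{P,y}$. With probability at least $1-\eta$,*
$$\max_{P,y}\sqrt{m_y}\,|\hat p_{P,y}-p_{P,y}|\le\sqrt{\Lambda/2},\qquad\max_{0\le j\le c}\Bigl\|\sum_ig_{ij}(Z_i-\hat Y_i)\Bigr\|_\infty\le\Lambda,\qquad m|\hat\sigma-\sigma_*|\le\sqrt\Lambda .$$

*Proof.* Let $\mathrm{kl}$ be the binary relative entropy. The Chernoff–Hoeffding bound holds with or without replacement [12, Theorems 1 and 4]. It gives $\Pr(m_y\,\mathrm{kl}(\hat p_{P,y},p_{P,y})>\Lambda)\le2e^{-\Lambda}$. Also, $\Pr(|\sum_{i\in I_y}g_{ij}|>\sqrt{2m_y\Lambda})\le e^{-\Lambda}$. The union of these events has probability at most $(4N+2c+2)e^{-\Lambda}\le\eta$. We work on its complement.

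Pinsker's inequality gives the first claim. The second follows because $Z_{i,P}-\hat Y_{i,P}=(y-\bar\mu)(\hat p_{P,y}-p_{P,y})$ for $i\in I_y$, and $\sum_y|y-\bar\mu|=1$.

For the third, write $x=\sin^2\theta$ and $x'=\sin^2\theta'$, with $\theta,\theta'\in[0,\pi/2]$. By Jensen's inequality,
$$\mathrm{kl}(x,x')\ge-2\ln\cos(\theta-\theta')\ge(\theta-\theta')^2\ge\bigl(\sqrt{x(1-x)}-\sqrt{x'(1-x')}\bigr)^2 .$$
The triangle inequality in $\mathbb R^2$ completes the proof. ∎

### 4.2 FSW for Conditional Testing

Here the labels are dependent, so we couple them with independent ones.

*Proof of Theorem 2(i).* Restricting the language to $\mathcal L^\star$ can only decrease the $d_j$ and $\hat\sigma$. We may therefore assume $\mathcal L=\mathcal L^\star\neq\emptyset$. After merging patterns with equal projections, at most $N$ remain. Let $\phi_i=(f_P(s_i)-\mathsf f_P)_P$. Then $\sum_i\phi_i=0$, $Z_i=a_i\phi_i$, and $S:=\sum_iZ_i=(m\bar q_P)_P$.

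Draw $m'\sim\mathrm{Bin}(m,\bar\mu)$ independently. Flip $|m'-m_1|$ labels, chosen uniformly from the appropriate class, to obtain a vector $\xi$ with $m'$ ones. By symmetry, the $\xi_i$ are i.i.d. $\mathrm{Bern}(\bar\mu)$. Given $m'$, the flipped set $J$ is uniform among the sets of its size.

The vectors $Y_i=(\xi_i-\bar\mu)\phi_i$ are independent, centered and bounded by one. They satisfy $Y_i-Z_i=\pm\phi_i\mathbf 1[i\in J]$, with a common sign.

By Hoeffding's inequality, $|J|\le\sqrt{m\lambda}$ except with probability $2\eta^2\le\eta$. Fix such an $m'$. Each coordinate of $\sum_{i\in J}\phi_i$ and of $\sum_{i\in J}g_{ij}\phi_i$ exceeds $\Delta$ in absolute value with probability at most
$$2e^{-\Delta^2/(2\sqrt{m\lambda})}=2e^{-\Lambda}.$$
For the first sum this is Hoeffding's inequality without replacement, and for the others it is the Gaussian tail bound. The union bound costs $2(c+2)Ne^{-\Lambda}\le\eta$.

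Together with Lemma 6, this gives the event of Lemma 3 with $\Pr(\mathcal E^c)\le3\eta$. The failure probability is at most $\delta'+8\eta=\delta$. ∎

### 4.3 FSW for Unconditional Testing

Given the labels, the $Z_i$ are independent and centered, whether or not the patterns are null. The left side in Theorem 2(ii) equals $\frac1m\sum_iZ_{i,P}$. The remaining work is to handle infinite languages.

*Proof of Theorem 2(ii).* Fix the labels. For each $y$, draw a pool of $n$ independent points from the law of $s$ given $\ell=y$. Draw each $s_i$ uniformly, with replacement, from the pool of its class.

Some pool position is used twice with probability at most $m^2/(2n)\le\eta$. Conditionally on no repetition, the data have the correct law. Working with these data therefore changes the failure probability by at most $\eta$.

Let $p'_{P,y}$ be the frequency of $P$ in pool $y$. The Vapnik–Chervonenkis inequality [23] states that
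$$\Pr\bigl(\sup_P|p'_{P,y}-p_{P,y}|>u\bigr)\le4Ne^{-nu^2/8}\qquad\text{when }nu^2\ge2.$$
Take $u=\sqrt{8\Lambda/n}$, and define $Z_i'$ like $Z_i$, with $p'$ in place of $p$. Since $\sum_i|a_i|\le m/2$, except with probability $\eta$ we have
$$\sup_P\Bigl|\sum_i(Z_{i,P}-Z'_{i,P})\Bigr|\le\frac{mu}2\le\sqrt\Lambda\le\Delta. \tag{11}$$

Given the pools, at most $N$ patterns are distinct, and the $Z'_i$ are independent and centered. Apply Lemmas 6 and 3 conditionally on the pools, with $Y_i=Z'_i$ and $S=\sum_iZ'_i+\Delta\mathbf 1$. They give $\max_P\sum_iZ'_{i,P}+\Delta\le m\varepsilon$, except with probability $\delta'+4\eta$. The total failure probability is at most $\delta'+6\eta\le\delta$. ∎

At moderate sample sizes it is better to accept a larger leading margin in exchange for a much smaller remainder.

**Theorem 7.** *For every $\beta\in(0,2/5]$, Theorem 2(ii) also holds with*
$$\varepsilon=(1+\beta)\Bigl(\frac1c\sum_jd_j+\sigma_0\sqrt{2(1+1/c)\ln(1/\delta')}\Bigr)+\frac{\ln N}{\beta m}+\frac{2\sqrt\Lambda}m .$$

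*Power analysis.* Standard chaining turns the threshold of Algorithm 1 into a guarantee on the patterns found.

**Theorem 8.** *Let $\mathcal L$ have VC dimension $v\ge1$. There is a universal constant $C$ such that, under unconditional testing and given the labels, with probability at least $1-\delta$ FSW reports every $P$ with*
$$\bar\mu(1-\bar\mu)(p_{P,1}-p_{P,0})>C\sigma_0\sqrt{v+\ln(2c/\delta)}+r .$$

For subgroups, $v=O(z\ln(ed/z))$. The leading term is thus free of the factor $\sqrt{\ln m}$ in the power bounds of [19].

## 5 Optimality and Comparison with FSR

*Optimality.* Call $\rho:\mathbb R^c\to\mathbb R$ a *rule* if it is nondecreasing in each coordinate and $\rho(x+u\mathbf 1)=\rho(x)+u$. Consider unconditional testing with a threshold of the form
$$\hat\sigma\,\rho(d_1/\hat\sigma,\dots,d_c/\hat\sigma)+o_{\mathbb P}(m^{-1/2}).$$

A *null instance* is a fixed finite language and distribution with $0<\mu<1$, in which all patterns have $0<p_{P,0}=p_{P,1}<1$. A rule is *valid* if such a threshold has $\limsup_m\mathrm{FWER}\le\delta$ on every null instance. By (2), FSW implements the valid rule $\Gamma+t_\Gamma(\delta)$.

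**Proposition 9.** *Fix $c$ and $\delta$.*

*(a) If the rule $\Gamma+u$ is valid, then $u\ge t_\Gamma(\delta)$.*

*(b) Every valid rule has $\rho(0)\ge t_{\max}(\delta)$. Consider $k$ fair items that are independent of each other and of the label. As $m\to\infty$ and then $k\to\infty$, the threshold of $\rho$ exceeds the exact $(1-\delta)$-quantile of $\max_P\bar q_P$ by $(\rho(0)+o_{\mathbb P}(1))\hat\sigma$. Hence FSW with the maximum has the least excess of any valid rule.*

*(c) If $\delta(c+1)$ is an integer and $\Gamma$ is the $\delta(c+1)$-th largest coordinate, then the FWER of FSW with the default $\beta$ tends to exactly $\delta$ on every null instance.*

The dependence of the remainder on the language cannot be removed either. Appendix A.1 shows that a term of order $(\ln N)/m$ is necessary.

*Margins.* Let $\Gamma$ be the mean. Since $\hat\sigma\le\sigma_0\le1/(4\sqrt m)$,
$$\hat\sigma\,t_\Gamma(\delta)\le\frac12\Biggl(\sqrt{\frac{2\bar\mu(1-\bar\mu)\ln(4/\delta)}m}+\sqrt{\frac{\ln(4/\delta)}{2cm}}\Biggr).$$
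This is at most half the margin in (1) for unconditional FSR. The same holds for conditional FSR whenever some pattern has frequency at least $\bar\mu$.

The table gives the leading margins for $\bar\mu=1/2$, $\delta=0.05$ and $\hat\sigma=\sigma_0$, in units of $m^{-1/2}$.

| $c$ | FSR, conditional | FSR, unconditional | FSW with the mean, both settings |
|---|---|---|---|
| 1 | 2.96 | $2.96+1.59\,\mathsf f_P$ | 0.58 |
| 10 | 1.95 | $1.95+1.59\,\mathsf f_P$ | 0.43 |
| 19 | 1.82 | $1.82+1.59\,\mathsf f_P$ | 0.42 |

When features and labels are independent, this gain is not offset by larger resamples. For a fixed finite language, the Gaussian limit of an FSW resample has covariance $\mu(1-\mu)\operatorname{Cov}(f_P,f_{P'})$. That of an FSR resample has covariance $\mu(1-\mu)\mathbb E[f_Pf_{P'}]$ and a nonnegative mean. The difference of the covariances is positive semidefinite, so by Jensen's inequality the FSW limit has no larger expected maximum.

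*Finite samples.* The remainder of Algorithm 1 is too conservative for datasets of current size, where Theorem 7 should be used.

As an example, take the parameters of the SUSY dataset in [19]: $m=5\cdot10^6$, $d=18$, $z=3$, $\bar\mu=0.457$, $c=10$ and $\delta=0.05$. Then $\ln N\le315$. With $\beta=1/4$, Theorem 7 gives at most $1.25$ times the resampled mean plus $5.6\,\sigma_0$. Unconditional FSR adds about $(7.8+6.4\,\mathsf f_P)\sigma_0$ to its own resampled mean. These numbers are evaluations of the formulas; we have not run mining experiments.

## 6 Conclusions

FSW controls the FWER in finite samples with any number of mining runs. It covers conditional and unconditional testing, and it needs no joint independence between the null patterns and the label. Its leading margin is optimal for every $c$ and $\delta$, and vanishes once $c\ge1/\delta-1$. We do not claim that the remainder is optimal. Reducing it, and allowing thresholds that vary with the frequency of a pattern, are natural next steps.

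## A Appendix

### A.1 Counterexamples

*Proof of Proposition 1.* Given $\ell=1$, let the $k$ items be independent fair bits. Given $\ell=0$, let them all equal a single fair bit. Each item is then independent of $\ell$.

Put $B=\frac12\sqrt{\mu(1-\mu)}$. For fixed $k$, the central limit theorem gives
$$\sqrt m\max_P\bar q_P\Rightarrow B\Bigl(\sqrt{1-\mu}\,\max_{1\le l\le k}G_l+\sqrt\mu\,G_0\Bigr).$$

We have $\mathbb Ef_P^2=1/2$, and $\mathbb Ef_Pf_{P'}=1/2-\mu/4$ for $P\ne P'$. The central limit theorem, applied given the data, yields for each FSR resample
$$\max_P\frac1{\sqrt m}\sum_if_P(s_i)(\xi_{ij}-\bar\mu-\varepsilon_T)\Rightarrow B\Bigl(\sqrt\mu\,\max_{1\le l\le k}G_l+\sqrt{2-\mu}\,G_0\Bigr).$$
After multiplication by $\sqrt m$, the FSR threshold exceeds the average of these $c$ maxima by at most $C_\delta+o_{\mathbb P}(1)$, where $C_\delta$ does not depend on $k$.

Now $\max_{l\le k}G_l/\sqrt{2\ln k}\to1$ in probability, and $2\mu<1<2(1-\mu)$. In the iterated limit, with probability tending to one, the observed maximum is above $B\sqrt{(\ln k)/m}$ and the threshold is below it. ∎

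*Necessity of a term in $\ln N$.* Let $\mu=1/2$. Given $\ell=1$, let $s$ be uniform on $\{1,\dots,4m\}$. Given $\ell=0$, let $s=*$ with probability $1/4$, and $s=\circ$ otherwise. The patterns are the sets $A\cup\{*\}$ with $A\subset\{1,\dots,4m\}$ and $|A|=m$. All of them are null, and $\ln|\mathcal L|=\Theta(m)$.

Some pattern covers every positive transaction, so $\max_P\bar q_P\to3/16$ in probability. On the other hand,
$$d_j\le\frac1m\sum_{i\in I_1}a_i(g_{ij}-\bar g_{1,j})_++o_{\mathbb P}(1)\to\frac1{4\sqrt{2\pi}}<0.1 .$$
Thus, for fixed $c$, every threshold $\kappa\Gamma(d_1,\dots,d_c)+O(m^{-1/2})+o(\ln|\mathcal L|/m)$ with $1\le\kappa\le1.8$ has FWER tending to one.

The same calculation gives $\tilde d\le1/8+o_{\mathbb P}(1)$. So unconditional FSR can also fail with balanced labels.

### A.2 Proof of Theorem 7

Here $\kappa=1+\beta$. Fix the labels, and first assume $|\mathcal L|\le N$. For $\psi$ as in (3), we claim that
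$$\psi(1)-\psi'(0)\le\mathbb E\,\psi(\kappa G). \tag{12}$$

The claim is trivial if $\psi''\equiv0$. Otherwise $\psi''>0$ everywhere. By (3), $\psi''(u)\le\psi''(0)e^{2\beta u}$ for $u\ge0$. Hence
$$\psi(1)-\psi(0)-\psi'(0)\le\psi''(0)\sum_{k\ge0}\frac{(2\beta)^k}{(k+2)!}\le\frac{\psi''(0)}{2(1-2\beta/3)}\le\frac\kappa2\psi''(0).$$

Cumulants satisfy Pearson's inequality $k_3^2\le k_2(k_4+2k_2^2)$, a case of Cauchy–Schwarz. This gives $(\ln\psi'')''\ge-2\beta^2$. By the inequality of arithmetic and geometric means,
$$\tfrac12\bigl(\psi''(u)+\psi''(-u)\bigr)\ge\psi''(0)e^{-\beta^2u^2}\ge\psi''(0)(1-\beta^2u^2).$$
Integrating twice and using $\beta\kappa^3\le2$, we get
$$\mathbb E\psi(\kappa G)-\psi(0)\ge\frac{\kappa^2}2\Bigl(1-\frac{\beta^2\kappa^2}2\Bigr)\psi''(0)\ge\frac\kappa2\psi''(0).$$
This proves (12).

Let $\bar R=\mathbb E_gF(\kappa\sum_ig_{i0}Z_i)$ and $A_1=F(\sum_iZ_i)-\bar R$. Replace each $Z_i$ in turn by $\kappa g_{i0}Z_i$. Since $\psi'(0)$ is centered at each step, (12) gives $\mathbb EA_1\le0$.

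By (3), deleting the $i$-th summand lowers $\bar R$ by an amount in $[0,\beta\kappa^2a_i^2/2]\subseteq[0,\beta|a_i|]$. Changing $s_i$ therefore changes $A_1$ by at most $\kappa|a_i|$. Since $\sum_ia_i^2=4m^2\sigma_0^2$, the bounded differences inequality [5, Theorem 6.2 and its proof] gives
$$\mathbb Ee^{uA_1}\le e^{u^2\kappa^2m^2\sigma_0^2/2}\qquad(u\ge0).$$

Let $\hat R_j=F(\kappa\sum_ig_{ij}\hat Y_i)$ and $A_2=\mathbb E_g\hat R_1-\frac1c\sum_{j=1}^c\hat R_j$. Gaussian concentration [5, Theorem 5.5] gives
$$\mathbb E[e^{uA_2}\mid\text{data}]\le e^{u^2\kappa^2m^2\sigma_0^2/(2c)}.$$
By Chernoff's bound, $A_1+A_2\le\kappa m\sigma_0\sqrt{2(1+1/c)\ln(1/\delta')}$ except with probability $\delta'$.

The first claim of Lemma 6 shows that $\bar R-\mathbb E_g\hat R_1\le\kappa\sqrt{\Lambda/2}\le\sqrt\Lambda$, except with probability $\eta$. In that case
$$\max_P\sum_iZ_{i,P}\le A_1+A_2+\sqrt\Lambda+\frac{\kappa m}c\sum_jd_j+\frac{\ln N}\beta .$$

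For a general language, use the pools of Section 4.3. By (11), this adds $\sqrt\Lambda$ to the bound and $2\eta$ to the failure probability. ∎

### A.3 Power Analysis

*Proof of Theorem 8.* Under any probability measure, an indicator class of VC dimension $v$ has $L^2$ covering numbers at most $(C/u)^{Cv}$ at radius $u\in(0,1)$ [22, Theorem 2.6.4]. Apply this to the measure with weights proportional to $a_i^2$. Dudley's entropy bound [5, Corollary 13.2] gives
$$\mathbb E_g\sup_P\frac1m\sum_ig_{i1}a_if_P(s_i)\le C\sigma_0\sqrt v .$$

Centering the weights is an orthogonal projection. By Jensen's inequality, the same bound therefore holds for $\mathbb E_gd_j$. By symmetrization it holds, with a larger $C$, for the mean of $D=\sup_P(-\frac1m\sum_iZ_{i,P})$.

Gaussian concentration and bounded differences now show that, with probability at least $1-\delta$, all of $d_1,\dots,d_c,D$ are at most $C\sigma_0\sqrt{v+\ln(2c/\delta)}$. Also, $t_\Gamma(\delta')\le2\sqrt{\ln(2c/\delta)}$. The claim follows from
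$$\bar q_P\ge\bar\mu(1-\bar\mu)(p_{P,1}-p_{P,0})-D.\qquad∎$$

### A.4 Proof of Proposition 9

Fix a null instance, and let $\Sigma_y$ be the covariance matrix of $(f_P(s))_P$ given $\ell=y$. The vector $(\sqrt m\,\bar q_P)_P$ converges to a centered Gaussian vector with covariance
$$\mu(1-\mu)\bigl((1-\mu)\Sigma_1+\mu\Sigma_0\bigr).$$
Given the data, the $c$ reweighted vectors are independent and Gaussian. After scaling by $\sqrt m$, their covariance converges to the same matrix.

Hence $(\max_P\bar q_P,d_1,\dots,d_c)/\hat\sigma$ converges in law to i.i.d. variables $U_0,\dots,U_c$. Each $U_j$ is the maximum of finitely many nondegenerate Gaussian variables, so its law is continuous.

For $k$ independent fair items, $U_j-\sqrt{2\ln k}\to0$ in probability as $k\to\infty$. A rule is $1$-Lipschitz for $\|\cdot\|_\infty$, so
$$\rho(U_1,\dots,U_c)=\sqrt{2\ln k}+\rho(0)+o_{\mathbb P}(1).$$
This proves the claim about the excess in (b). It also shows that validity forces $\rho(0)\ge0$.

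For a single pattern, $U_j=G_j$, so validity forces $\Pr(G_0>\rho(G_1,\dots,G_c))\le\delta$. Taking $\rho=\Gamma+u$ proves (a). Every rule satisfies $\rho(x)\le\max_jx_j+\rho(0)$, which proves the rest of (b).

In (c), $t_\Gamma(\delta')\to t_\Gamma(\delta)=0$. The FWER therefore converges to $\Pr(U_0>\Gamma(U_1,\dots,U_c))$. This equals $\delta$, because the rank of $U_0$ is uniform. ∎
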